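# A Short Proof of the Limit Law for Most Influential Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a few observations can move a least-squares estimate considerably. Konrad and Kuschnig place the largest effect of $k$ deletions, for fixed $k$ and heavy-tailed data, in the Fréchet class. We give a short proof by trapping this effect between two bounds that involve only the $k$ largest scores and a negligible remainder. The argument also identifies the limit. It is Fréchet for $k=1$, and lies in the Fréchet domain of attraction with the claimed shape for every $k$. For $k\ge2$ it is not itself Fréchet, so the literal statement needs this correction. We also exhibit a boundary case in which no continuous limit exists.

## 1 Introduction

A handful of data points can decide the outcome of a regression (Broderick et al., 2020). To judge whether their influence is surprising, one needs its distribution under random sampling. The main theorem of Konrad and Kuschnig (2025, Theorem 1) addresses this question. If the feature has a finite second moment, and the heavier of feature and residual has a polynomial tail with coefficient $\xi$, it asserts a Fréchet limit with shape $\xi$ for the maximal influence of a constant-size set.

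Their argument, the only one we know of, treats influence as the product of a numerator and a random inverse denominator. It uses the delta method, which there requires a fourth moment, and an asserted asymptotic independence. It then analyzes the product through a density, Potter's bounds, and dominated convergence. The maximization over overlapping sets is only sketched.

None of these tools is needed. The denominator is almost the same for all sets, so maximizing amounts to sorting.

**Contributions.**

1. **A short proof.** We use one deterministic inequality, one comparison of exponents, and two elementary lemmas that we prove in full. Equal tail coefficients, infinite residual variance, and ridge penalties are included.
2. **The exact limit.** Konrad and Kuschnig describe their goal as finding the maximum domain of attraction of maximal influence. We prove their theorem in that sense for every $k$, and literally for $k=1$. The literal statement is false for $k\ge2$.
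3. **The boundary.** The short proof covers all power-law tails that the theorem allows. Slowly varying corrections add one endpoint, a feature with finite variance and coefficient exactly two. There we prove the theorem except in one corner, where we give a counterexample.

**Outline.** Section 2 fixes the setting and reviews earlier work. Section 3 proves the theorem, Section 4 discusses its scope, and Section 5 concludes. Appendices A1 and A2 prove the two lemmas. Appendix A3 treats the endpoint and is not needed elsewhere.

## 2 Preliminaries and Background

### 2.1 Formal Problem Statement

We observe $Y_i=\theta X_i+R_i$ for $i=1,\dots,N$. For a fixed penalty $\lambda\ge0$, let
$$\hat\theta=\frac{\sum_iX_iY_i}{\lambda+\sum_iX_i^2},$$
and let $\hat\theta_{-\mathbb S}$ be the same estimator computed without the observations in $\mathbb S$.

**Definition (Maximal influence).** The influence of $\mathbb S$ is $\Delta(\mathbb S)=\hat\theta-\hat\theta_{-\mathbb S}$, and $\Delta^{\max}=\max_{|\mathbb S|=k}\Delta(\mathbb S)$.

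Let $\Gamma_j$ be the sum of the first $j$ terms of an i.i.d. standard exponential sequence. The law $\text{Fréchet}(a,b,\xi)$ is that of $a+b\,\Gamma_1^{-1/\xi}$, and $\Phi_\xi=\text{Fréchet}(0,1,\xi)$. A law lies in the maximum domain of attraction $\mathrm{MDA}(\Phi_\xi)$ if its affinely normalized sample maxima converge to $\Phi_\xi$.

### 2.2 Scores vs. Exact Influence

Ranking observations by their scores underlies the approximation of Broderick et al. (2020). The closest precedent for our reduction is Konrad and Kuschnig (2026, Theorem 2). They approximate exact influence by a sum of scores under a stability assumption that makes the absolute error vanish. We need only a small *relative* error, and derive it from the tails. In related work, Azar et al. (2025) study the robustness of least squares to removals, and Ivanov and Matsak (2014) obtain limit laws for extreme residuals.

The conclusions of both our lemmas are classical. Lemma 1 is a signed form of results of Breiman (1965) and Embrechts and Goldie (1980). Its proof adapts the usual splitting of a convolution of long-tailed laws (see Foss et al., 2013). Lemma 2 uses the exponential representation of order statistics, as in LePage et al. (1981).

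### 2.3 Setting

An unbounded variable $V$ has *tail coefficient* $\alpha\in(0,\infty)$ if, for every $c\ge1$ and both signs,
$$\mathbb P(\pm V>ct)=c^{-\alpha}\,\mathbb P(\pm V>t)+o\big(\mathbb P(|V|>t)\big)\qquad(t\to\infty).\tag{1}$$
This holds when each tail is either $t^{-\alpha}$ times a slowly varying function or negligible against the other. Adding the two signs and iterating with $c=2$ gives $\mathbb P(|V|>t)=t^{-\alpha+o(1)}$, so all moments of order below $\alpha$ are finite. The coefficient is $\infty$ if all moments are finite.

Call $Z_i=X_iR_i$ the *score* of observation $i$. We assume the following.

- **Sampling.** The pairs $(X_i,R_i)$ are i.i.d. The variables $X$ and $R$ are independent, and neither is almost surely zero. Moreover, $\mu=\mathbb E[X^2]<\infty$, and $\mathbb E[Z]=0$ if $Z$ is integrable.
- **Tails.** The coefficients $\xi_x,\xi_r$ of $X,R$ satisfy $\xi=\min\{\xi_x,\xi_r\}<\infty$.
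- **Direction.** $\mathbb P(|Z|>t)=O(\mathbb P(Z>t))$.

The first two items spell out the setting of Konrad and Kuschnig (2025), who state independence in their discussion. The third is implicit there. Since $\Delta^{\max}$ is one-sided, a heavy tail must point in its direction to govern it. The condition is automatic if a factor with coefficient $\xi$ has comparable left and right tails, as one sees by conditioning on the other factor.

Finiteness of $\mu$ forces $\xi_x\ge2$. For a power law $\mathbb P(|X|>t)\sim Ct^{-\xi_x}$, it is equivalent to $\xi_x>2$.

We use the Marcinkiewicz–Zygmund (1937) law of large numbers: if $0<p<2$, $\mathbb E|Z|^p<\infty$, and $\mathbb E[Z]=0$ in case $p\ge1$, then $N^{-1/p}\sum_{i\le N}Z_i\to0$ almost surely.

## 3 Proposed Approach

Let $M$ be the sum of the $k$ largest scores, and put
$$D=\lambda+\sum_iX_i^2,\qquad T=\sum_iZ_i-\lambda\theta,\qquad h_i=\frac{X_i^2}{D},\qquad h=\max_ih_i.$$

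**Proposition 1.** *If $D>0$, $kh<1$, and $kh|T|\le M$, then*
$$M-kh|T|\;\le\;D\,\Delta^{\max}\;\le\;\frac{M+kh|T|}{1-kh}.$$

*Proof.* We have $\hat\theta-\theta=T/D$ and $\hat\theta_{-\mathbb S}-\theta=(T-\sum_{\mathbb S}Z_i)/(D-\sum_{\mathbb S}X_i^2)$. Subtracting recovers the deletion formula of Konrad and Kuschnig (2025) in the form
$$D\,\Delta(\mathbb S)=\frac{\sum_{i\in\mathbb S}(Z_i-h_iT)}{1-\sum_{i\in\mathbb S}h_i}.\tag{2}$$
The denominator lies in $[1-kh,1]$. The numerator is at most $M+kh|T|$ for every set, and at least $M-kh|T|\ge0$ for the set of the $k$ largest scores. ∎

The search over subsets has now disappeared. It remains to find the limit of $M$ and to check that $hT$ is of smaller order.

### 3.1 Constant-size Sets

Let $u_N=\inf\{t:\mathbb P(Z>t)\le1/N\}$.

**Theorem 1 (Limit law for constant-size sets).** *Fix $k\ge1$ in the setting of Section 2.3. Exclude the corner where both $\xi_x=\xi_r=2$ and $\mathbb E[R^2]=\infty$. Then there are constants $s_N>0$, equal to $u_N/(N\mu)$ if $\xi_x>2$, such that*
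$$\frac{\Delta^{\max}}{s_N}\;\xrightarrow{d}\;W_k:=\sum_{j=1}^k\Gamma_j^{-1/\xi}.$$
*Moreover:*

1. *$W_1$ has law $\Phi_\xi$.*
2. *For every $k$, $\mathbb P(W_k>t)\sim t^{-\xi}$, and $W_k\in\mathrm{MDA}(\Phi_\xi)$.*
3. *For $k\ge2$, no affine normalization of $\Delta^{\max}$ has a Fréchet limit.*

*Proof.* We prove convergence for $\xi_x>2$. Appendix A3 supplies the changes for $\xi_x=2$.

*Step 1: The largest scores.* By Lemma 1, $Z$ has tail coefficient $\xi$. The direction condition then gives $\mathbb P(Z>ct)/\mathbb P(Z>t)\to c^{-\xi}$ for $c\ge1$, and hence for all $c>0$. Since $\mathbb P(Z>u_N)\le1/N<\mathbb P(Z>cu_N)$ for $0<c<1$, it follows that
$$N\,\mathbb P(Z>u_Nx)\to x^{-\xi}\quad(x>0),\qquad u_N=N^{1/\xi+o(1)}.\tag{3}$$
Lemma 2 yields $M/u_N\xrightarrow{d}W_k$.

*Step 2: The remainder.* By the law of large numbers, $D/N\to\mu$. For $2<q<\xi_x$, we have $\max_i|X_i|^q\le\sum_i|X_i|^q=O_P(N)$, so $h=O_P(N^{2/q-1})=o_P(1)$. For $0<p<\min\{2,\xi\}$, the Marcinkiewicz–Zygmund law gives $T=O_P(N^{1/p})$. Thus $hT=O_P(N^{2/q-1+1/p})$.

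As $p$ and $q$ approach their upper limits, this exponent tends to
$$\frac2{\xi_x}-1+\max\Big\{\frac12,\frac1\xi\Big\}<\frac1\xi.$$
The inequality follows by adding $1/\xi_x<1/2$ and $1/\xi_x\le\min\{1/2,1/\xi\}$. Hence $hT=o_P(u_N)$.

Since $W_k>0$, Proposition 1 applies with probability tending to one. It gives $D\Delta^{\max}=M+o_P(u_N)$, which proves convergence.

*Step 3: The limit.* Claim 1 is the definition of $\Phi_\xi$. For claim 2, note that
$$W_1\le W_k\le W_1+k\,\Gamma_2^{-1/\xi},$$
while $\mathbb P(W_1>t)\sim t^{-\xi}$ and $\mathbb P(\Gamma_2<y)\le y^2$. For each $0<\varepsilon<1$, therefore,
$$\mathbb P(W_1>t)\le\mathbb P(W_k>t)\le\mathbb P\big(W_1>(1-\varepsilon)t\big)+O(t^{-2\xi}).$$
So $\mathbb P(W_k>t)\sim t^{-\xi}$, and $\mathbb P(W_k\le n^{1/\xi}x)^n\to\exp(-x^{-\xi})$.

For claim 3, recall that nondegenerate limits under different affine normalizations agree up to location and scale (convergence of types). A Fréchet limit would thus make $W_k$ Fréchet. Its location would be $0$, because $0<W_k\le kW_1$. Its shape and scale would be $\xi$ and $1$, by claim 2. So $W_k$ would have the law of $W_1$, which is impossible since $W_k>W_1$ almost surely. ∎

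The largest score determines the tail of the limit. The next $k-1$ scores are typically of the same order, and so they alter its body.

## 4 Discussion

**Dependence.** For $\xi_x>2$, independence of $X$ and $R$ enters only through Lemma 1. The same proof therefore covers dependent residuals whenever $Z$ has a finite tail coefficient $\xi\le\xi_x$ and satisfies the centering and direction conditions.

**Several Features.** Let $X$ be a vector with $\Sigma=\mathbb E[XX']$ invertible, and let the target be $v'\theta$. Suppose that $v'\Sigma^{-1}X$ and $R$ satisfy Section 2.3 with $\xi_x>2$, and put $Z=v'\Sigma^{-1}XR$. Suppose also that $X$ is independent of $R$ and has all moments of order below $\xi_x$, that $XR$ is centered if integrable, and that $\mathbb P(\|XR\|>t)=O(\mathbb P(Z>t))$. With the matrix and vector versions of $D$ and $T$, equation (2) becomes
$$N\Delta(\mathbb S)=v'(D_{-\mathbb S}/N)^{-1}\sum_{i\in\mathbb S}\big(X_iR_i-X_iX_i'D^{-1}T\big).$$
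By the bounds of Step 2, the inverse tends to $\Sigma^{-1}$ and the subtracted terms are $o_P(u_N)$, uniformly in $\mathbb S$. Since $\max_i\|X_iR_i\|=O_P(u_N)$, we obtain $N\Delta^{\max}/u_N\xrightarrow{d}W_k$.

**Limitations and Future Work.** We do not treat the companion statements for light tails or growing sets. For the latter, the theory of extreme sums (Csörgő et al., 1991) is the natural starting point. We also do not assess the finite-sample accuracy of tests based on fitted Fréchet laws.

## 5 Conclusion

For fixed $k$ and power-law tails, maximal influence is asymptotically a rescaled sum of the $k$ largest scores. This fact gives a short proof of its Fréchet tail, and an explicit limit that can be simulated from $k$ exponential draws.

## A1 Lemma for the Tail of a Score

**Lemma 1.** *Let $H$ and $G$ be independent, with tail coefficients $\xi<\infty$ and $\eta\ge\xi$. If $G$ is not almost surely zero, then $HG$ has tail coefficient $\xi$.*

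*Proof.* Since we may replace $G$ by $-G$, it suffices to check the plus sign in (1). Fix $c\ge1$ and put $\pi(t)=\mathbb P(|HG|>t)$. For an event $A$, define
$$d(A)=\mathbb P(HG>ct,\,A)-c^{-\xi}\,\mathbb P(HG>t,\,A).$$
Then $d$ is additive and $|d(A)|\le\mathbb P(A)$. We must show that $d(\Omega)=o(\pi(t))$.

Let $0<\delta<1$ and $A=\{|G|\le t^\delta\}$. Given $G=g$ with $0<|g|\le t^\delta$, apply (1) to $H$ at the level $t/|g|\ge t^{1-\delta}$. The error is $o(\mathbb P(|Hg|>t))$ uniformly in $g$, so averaging gives $d(A)=o(\pi(t))$.

If $\eta>\xi$, choose $q\in(\xi,\eta)$ and $\delta\in(\xi/q,1)$. Markov's inequality gives $\mathbb P(A^c)=O(t^{-\delta q})$. For a small fixed $g_0>0$,
$$\pi(t)\ge\mathbb P(|G|>g_0)\,\mathbb P(|H|>t/g_0)=t^{-\xi+o(1)},$$
so $d(A^c)=o(\pi(t))$ as well.

If $\eta=\xi$, take $\delta=1/2$ and $B=\{|H|\le\sqrt t\}$. By symmetry $d(B)=o(\pi(t))$, and $d(A\cap B)=0$ because $|HG|\le t$ there. Only $C=\{|H|>\sqrt t,\ |G|>\sqrt t\}$ remains. The events
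$$C_j=\big\{2^j\sqrt t<|H|\le2^{j+1}\sqrt t,\ \ |G|>2^{-j}\sqrt t\big\},\qquad j\ge0,$$
are disjoint subsets of $\{|HG|>t\}$. By independence and (1), $\mathbb P(C_j)/\mathbb P(C)\to1-2^{-\xi}$ for each $j$. Summing arbitrarily many of them gives $\pi(t)/\mathbb P(C)\to\infty$. ∎

## A2 Lemma for the Largest Scores

**Lemma 2.** *Let $V_{(1)}\ge\dots\ge V_{(N)}$ be an ordered i.i.d. sample, whose law may depend on $N$. If $u_N>0$ and $N\mathbb P(V>u_Nx)\to x^{-\xi}$ for all $x>0$, then $(V_{(j)}/u_N)_{j\le k}\xrightarrow{d}(\Gamma_j^{-1/\xi})_{j\le k}$.*

*Proof.* The ratios $\Gamma_j/\Gamma_{N+1}$, $j\le N$, are distributed as increasing uniform order statistics. By the quantile transform, we may realize the sample so that
$$V_{(j)}\le u_Nx\iff N\,\mathbb P(V>u_Nx)\le N\Gamma_j/\Gamma_{N+1}.$$
The two sides of the last inequality tend to $x^{-\xi}$ and, almost surely, to $\Gamma_j$. It thus eventually holds if $x>\Gamma_j^{-1/\xi}$, and eventually fails if $0<x<\Gamma_j^{-1/\xi}$. Hence $V_{(j)}/u_N\to\Gamma_j^{-1/\xi}$ almost surely for each $j$. ∎

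## A3 Auxiliary Material: The Endpoint $\xi_x=2$

This case arises only when a slowly varying factor makes $\mathbb E[X^2]$ finite. It lies outside the original argument, which needs $\mathbb E[X^4]<\infty$.

### Convergence

Steps 1 and 3 are unchanged. We still have $h=o_P(1)$, because
$$N\mathbb P(X^2>\varepsilon N)\le\varepsilon^{-1}\mathbb E[X^2;\,X^2>\varepsilon N]\to0.$$
In the first two cases below we show that $hT=o_P(u_N)$, which completes Step 2. The third needs a different scale.

**Case $\mathbb E[R^2]<\infty$.** Here $T=O_P(\sqrt N)$. The quantity $\max_i|X_i|$ is $o_P(\sqrt N)$. It is also $O_P(u_N)$, by (3) and
$$\mathbb P(|R|>r_0)\,\mathbb P(|X|>t/r_0)\le\mathbb P(|Z|>t)=O(\mathbb P(Z>t))$$
for a small fixed $r_0>0$. Multiplying the three bounds and dividing by $D$ gives $hT=o_P(u_N)$.

**Case $\xi_r<2$, $\xi_r\ne1$.** Karamata's theorem (Feller, 1971, VIII.9) states that $\mathbb E[|Z|^p;|Z|\le t]$ for $p>\xi$, and $\mathbb E[|Z|^p;|Z|>t]$ for $0<p<\xi$, are $O(t^p\,\mathbb P(|Z|>t))$.

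The sum of the scores with $|Z_i|\le u_N$ therefore has variance $O(u_N^2)$. There are $O_P(1)$ other scores, and $\max_i|Z_i|=O_P(u_N)$. So, for any $\xi<2$,
$$T=\tau_N+O_P(u_N),\qquad\tau_N=N\,\mathbb E[Z;|Z|\le u_N].\tag{4}$$
Karamata's theorem with $p=1$ gives $\tau_N=O(u_N)$. This is direct if $\xi<1$, and follows from $\tau_N=-N\mathbb E[Z;|Z|>u_N]$ if $\xi>1$. Hence $hT=o_P(u_N)$.

**Case $\xi_r=1$.** Put $c_N=-\tau_N/(N\mu)$. Since $\mu|c_N|\le u_N^\varepsilon\,\mathbb E|Z|^{1-\varepsilon}$ for $0<\varepsilon<1$, we have $|c_N|\le N^{o(1)}$. As in (3), choose $m_N=N^{1+o(1)}$ with $N\mathbb P(X^2>m_Nx)\to1/x$. Define
$$u_N'=u_N+c_N^+m_N,\qquad V_i=\max\{Z_i,\,c_N^+X_i^2\}.$$

Markov's inequality with exponent $0.9$ gives, for each $\varepsilon>0$,
$$N\,\mathbb P\big(|Z|>\varepsilon u_N,\ X^2>\sqrt N\big)\le N(\varepsilon u_N)^{-0.9}\,\mathbb E|R|^{0.9}\,\mu N^{-1.1/4}\to0.\tag{5}$$
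So the events $\{Z>u_N'x\}$ and $\{c_N^+X^2>u_N'x\}$ overlap with probability $o(1/N)$. By monotonicity, the tail limits for $Z$ and $X^2$ are uniform on $[x,\infty)$. It follows that
$$N\mathbb P(V>u_N'x)=\frac{u_N+c_N^+m_N}{u_N'x}+o(1)\to\frac1x.$$

By (4), the summands in (2) satisfy, uniformly in $i$,
$$w_i:=Z_i-h_iT=Z_i+(N\mu/D)\,c_NX_i^2+o_P(u_N).$$
By (5), $\max_i\min\{|Z_i|,|c_N|X_i^2\}=o_P(u_N)$. Now use
$$\big|(y+z)^+-\max\{y^+,z^+\}\big|\le\min\{|y|,|z|\},$$
together with $N\mu/D\to1$ and $\max_iX_i^2=O_P(m_N)$. This gives $\max_i|w_i^+-V_i|=o_P(u_N')$.

By Lemma 2, the $k$ largest $w_i$ are positive with probability tending to one, and their sum $M'$ satisfies $M'/u_N'\xrightarrow{d}W_k$. Equation (2) then gives $M'\le D\Delta^{\max}\le M'/(1-kh)$. The theorem follows with $s_N=u_N'/(N\mu)$. ∎

### The Excluded Corner

**Proposition 2.** *There is a model satisfying Section 2.3, with $\xi_x=\xi_r=2$ and $\mathbb E[R^2]=\infty$, in which no affine normalization of $\Delta^{\max}$ has a continuous limit law for $k=1$.*

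*Proof.* Take $\lambda=0$, and let $R$ be symmetric with $\mathbb P(|R|>t)=t^{-2}$ for $t\ge1$. With $t_j=2^{8^j}$, define $X\ge1$ by
$$\mathbb P(X^2>t)=\frac{L(t)}t,\qquad L(t)=\sum_{j\ge1}2^{-j}\min\Big\{\frac t{t_j},\frac{t_j}t\Big\}^{1/j}\qquad(t\ge1).$$
This tail is continuous, nonincreasing, and at most one. Also $\mu\le1+\sum_j2j\,2^{-j}<\infty$.

Replacing $t$ by $ct$ changes the $j$-th term by a factor between $c^{-1/j}$ and $c^{1/j}$. As $t\to\infty$, the first $J$ terms are negligible against the next one. So $L$ is slowly varying and $\xi_x=2$.

Next, $\mathbb P(|Z|>t)=\mathbb E\min\{1,X^2/t^2\}\sim\mu t^{-2}$. Hence $\max_i|Z_i|=O_P(\sqrt N)$ and $\ell(t):=\mathbb E[Z^2;|Z|\le t]\sim2\mu\log t$. For centered variables with $\ell$ slowly varying, $T/d_N$ is asymptotically standard normal whenever $d_N\to\infty$ and $N\ell(d_N)/d_N^2\to1$ (Feller, 1971, XVII.5). Here we may take $d_N=\sqrt{\mu N\log N}$.

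Let $Q_N=\sqrt N\Delta^{\max}$. It is nonnegative, since $\sum_i(Z_i-h_iT)=0$. On $\{T\ge0\}$, equation (2) gives $D\Delta^{\max}\le\max_i|Z_i|/(1-h)$. So there is a $K$ with $\mathbb P(0\le Q_N\le K)\ge0.4$ for all large $N$.

Now let $N=2^jt_j$. The event $\{\max_iX_i^2>t_j\}$ has probability at least $1-1/e>0.63$. The event $\{T<-0.1\,d_N,\ D\le2\mu N\}$ eventually has probability above $0.45$. On their intersection,
$$-\frac{hT}{\sqrt N}\ge\frac{2^{-j}\sqrt{\mu\log N}}{20\mu}\to\infty.$$
By (2), applied to the point of largest leverage, $Q_N$ is not tight along this subsequence.

Suppose that $(Q_N-\beta_N)/\alpha_N$ had a continuous limit, with $\alpha_N>0$. Then $\alpha_N$ would be bounded, since otherwise mass $0.4$ would concentrate on shrinking intervals. So $Q_N-\beta_N$ would be tight, and the same mass would force $\beta_N$ to be bounded. This makes $Q_N$ tight, a contradiction. ∎
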